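\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,paralist,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\def\mb{\mathbf}
\def\mc{\mathcal}
\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\prt}{par}
\DeclareMathOperator{\tr}{tr}

\title{\huge Inferring every averaging phenomenon on a social digraph: Polarizations and the parity of linkages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Opinions in a social network are commonly modeled by weighted averaging over a fixed social digraph. For this model (French--DeGroot, with constant weights and positive self-weights), we ask which states a network of agents must observe in order to infer all opinions for \emph{every} choice of the weights. Our results are:
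\begin{inparaenum}[(i)]
\item a strongly-connected agent network succeeds for every choice if and only if the digraph has no \emph{polarization}, a certain pair of opposed camps, that avoids the observed states;
\item if the digraph has $m$ root components, then $m$ observations are needed, and $m$ given observations suffice if and only if disjoint paths join the roots to them and all such path systems induce permutations of the same parity;
\item when the ties inside each non-root strong component are reciprocal, this parity condition is decided for any $m$ by a randomized test that uses one matrix inversion and two matrix products over a finite field;
\item the problem is coNP-complete, already for $m=2$, if either reciprocity or the restriction to $m$ observations is dropped.
\end{inparaenum}
The problem solved in (iii) contains both the undirected two disjoint paths problem and the even directed cycle problem. As an application, we obtain cylindrical networks on which $m$ stubborn actors can be read, for all weights, from $m$ observations on the far rim exactly when $m$ is odd.
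\end{abstract}

\section{Introduction}
It is usually much easier to learn who listens to whom in a society than to learn how strongly. The strengths depend on the topic, and they drift. A monitoring system should therefore be placed using the interaction graph alone, and should remain adequate whichever weights are later supplied to its estimator. Doostmohammadian and Khan~\cite{DK} pursue this goal with structured systems theory. They call the interaction graph the \emph{social digraph} and a choice of weights a \emph{social phenomenon}, and they locate the required observations in the contractions (Type-$\alpha$) and the parent components (Type-$\beta$) of the digraph. This classification remains in use~\cite{survey}.

Such results hold for almost all real weights. The averaging model of French and DeGroot~\cite{French,DeGroot}, one of the motivating examples in~\cite{DK}, has row-stochastic weights, and these form a set of measure zero. Moreover, even within this model, `almost all' is a weak guarantee. We show that the exceptional weights can form a wall, which a drifting society must cross to get from one open set of weights to another. This paper thus takes the goal of~\cite{DK} literally: \emph{which observations allow the agents to infer every averaging phenomenon on a given social digraph?}

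Related work on guarantees for all weights includes strong structural controllability and zero forcing~\cite{MY,MZC}, where signs and row sums are ignored, and sign-solvability~\cite{KLM}, where row sums are ignored. Generic results under a conservation law are known for compartmental systems~\cite{Hayakawa}. Criteria in terms of signs and orientations also govern the solvability of circuits with arbitrary positive resistances~\cite{Chaiken96}. For a single given plant, the conditions for distributed estimation are in~\cite{PM,MS}.

Our contributions are as follows. \emph{First}, we answer the question above for all social digraphs, observed sets and agent networks, assuming positive self-weights (Corollary~\ref{dist} and Theorem~\ref{pol}). \emph{Second}, for the least possible number of observations, we express the answer as a parity condition on systems of disjoint paths, called linkages (Theorem~\ref{parity}). \emph{Third}, as our main technical result, we decide this condition in randomized matrix multiplication time when the ties inside non-root strong components are reciprocal (Theorem~\ref{main}). This covers undirected networks with stubborn actors, acyclic networks, and hierarchies of undirected communities. \emph{Finally}, removing either hypothesis of Theorem~\ref{main} makes the problem coNP-complete (Theorem~\ref{hard}).

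The parity condition itself has appeared before. It underlies the non-vanishing of minors in planar networks~\cite{CIM,Fomin}, and Matoya and Oki~\cite{MO} call it the \emph{LGV position} and use it as a hypothesis for counting paths. The earlier ways to test it are the following:
\begin{inparaenum}[(a)]
\item In acyclic digraphs, linkages correspond, with their signs, to perfect matchings~\cite{MO}. The solution of P\'olya's permanent problem and of the even cycle problem~\cite{VY,RST,McCuaig} then applies. Reciprocal ties destroy this correspondence.
\item In undirected graphs, the two paths theorem~\cite{Seymour,Thomassen}, graph minor theory~\cite{RS}, and permanents or hafnians modulo powers of two~\cite{BH,HN} give polynomial time for a \emph{fixed} number of paths.
\end{inparaenum}
We know of no earlier polynomial-time test for undirected graphs with an unbounded number of paths. The closest in method are~\cite{BH,BHK}, which treat two disjoint paths and even cycles by computing permanents modulo four. Our test needs no permanent. It computes a derivative of the odd part of a determinant from the inverse matrix (Lemma~\ref{key}).

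Section~\ref{pr} states the model and the problem, and Section~\ref{dd} removes the agent network from it. Section~\ref{gt} introduces the graph-theoretic notions. Section~\ref{ns} characterizes the sufficient sets of observations, and Section~\ref{test} shows how to recognize them. Examples are in Section~\ref{ex}, and conclusions in Section~\ref{con}.

\section{Preliminaries and Problem formulation}\label{pr}

\subsection{Averaging phenomena}
The social digraph, $\mc{G}_A$, has $n$ nodes, each with a self-loop. An arc $u\to v$ means that $v$ listens to $u$. An \emph{averaging phenomenon} is a non-negative matrix, $A=\{a_{vu}\}$, with unit row sums and with $a_{vu}>0$ exactly when $u\to v$. These matrices form a convex set, $\mc{A}$. The opinions, and the observations of agents $i=1,\ldots,N$, follow
\begin{equation}\label{sys}
\mb{x}_{k+1}=A\mb{x}_k+\mb{v}_k,\qquad \mb{y}^i_k=H_i\mb{x}_k+\mb{r}^i_k,
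\end{equation}
where $\mb{v}_k$ and $\mb{r}^i_k$ are noise. The agents observe individual states, i.e. the rows of $H_i$ are rows of the identity. We write $\mc{T}$ for the set of observed states and $H$ for the stacked observation matrix.

A Strongly Connected Component (SCC) of a digraph is a \emph{root} if no arc enters it from outside. (The parent SCCs of~\cite{DK} are those that no arc leaves.) Every non-empty node set that contains all of its in-neighbors contains a root SCC. Let $\mc{R}_1,\ldots,\mc{R}_m$ be the root SCCs of $\mc{G}_A$. A root SCC with one node is a \emph{stubborn} actor. An \emph{equilibrium} of $A$ is a vector, $\mb{f}$, with $A\mb{f}=\mb{f}$. We use the following standard facts on Markov chains, see e.g.~\cite{PT}.

\begin{lem}\label{markov}
For $A\in\mc{A}$, the eigenvalue $1$ is semisimple with multiplicity $m$, and all other eigenvalues have modulus less than $1$. Every equilibrium is constant on each root SCC.
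\end{lem}

\subsection{Distributed estimator}
We use the estimator of~\cite{DK}. Predictions are exchanged over a digraph $\mc{G}_\beta$, with any fixed stochastic matrix, $W=\{w_{ij}\}$, that has the sparsity of $\mc{G}_\beta$ and a positive diagonal. Observations are exchanged over a digraph $\mc{G}_\alpha$, which may have no links. With $\mc{N}_\alpha(i)$ denoting the in-neighbors of agent $i$ in $\mc{G}_\alpha$,
\begin{eqnarray}
\wh{\mb{x}}^i_{k|k-1}&=&\sum_j w_{ij}A\wh{\mb{x}}^j_{k-1|k-1},\label{lp}\\
\wh{\mb{x}}^i_{k|k}&=&\wh{\mb{x}}^i_{k|k-1}+K^i\sum_{j\in\{i\}\cup\mc{N}_\alpha(i)}H_j^\top\left(\mb{y}^j_k-H_j\wh{\mb{x}}^i_{k|k-1}\right).\label{le}
\end{eqnarray}
Let $\wt{H}_i=\sum_{j\in\{i\}\cup\mc{N}_\alpha(i)}H_j^\top H_j$, a diagonal matrix with $0\preceq\wt{H}_i\preceq NI$. Up to noise, the stacked error is multiplied at each step by
\begin{equation}
\Phi=(I-KD_H)(W\otimes A),
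\end{equation}
where $K$ and $D_H$ are block-diagonal with blocks $K^i$ and $\wt{H}_i$. We call $A$ \emph{inferable} if some such $K$ makes the spectral radius of $\Phi$ less than $1$.

\subsection{Problem formulation}
As in~\cite{DK}, the estimator may use $A$, but the observed states and the agent network are chosen from $\mc{G}_A$ alone. We address two questions:
\begin{enumerate}[(a)]
\item When is every $A\in\mc{A}$ inferable?
\item When can this be decided efficiently?
\end{enumerate}

\section{Distributed detectability}\label{dd}
By Lemma~\ref{markov}, $(A,H)$ is detectable if and only if no non-zero equilibrium vanishes on $\mc{T}$. If such an equilibrium exists, adding it to a trajectory changes no observation, and every estimator fails.

\begin{defn}
A set of states is \emph{universal} if no $A\in\mc{A}$ has a non-zero equilibrium that vanishes on it.
\end{defn}

For a root SCC, $\mc{Q}$, of $\mc{G}_\beta$, let $\mc{T}(\mc{Q})$ be the set of states $v$ with $(\wt{H}_i)_{vv}>0$ for some $i\in\mc{Q}$. The condition below is the one found for more elaborate observers in~\cite{PM,MS}. For averaging phenomena, a contraction argument in the manner of~\cite{MLM} shows that Eqs.~\eqref{lp}--\eqref{le} already attain it.

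\begin{prop}\label{gain}
A phenomenon $A\in\mc{A}$ is inferable if and only if, for every root SCC $\mc{Q}$ of $\mc{G}_\beta$, no non-zero equilibrium of $A$ vanishes on $\mc{T}(\mc{Q})$. In that case all agents may use $K^i=\Pi/N$, where $\Pi$ is the orthogonal projector onto $\ker(I-A)$.
\end{prop}
\begin{proof}
The errors of the agents in $\mc{Q}$ evolve autonomously. If a non-zero equilibrium $\mb{f}$ vanishes on $\mc{T}(\mc{Q})$, then this subsystem fixes $\mb{1}\otimes\mb{f}$ for every gain. This proves necessity.

For sufficiency, take $K^i=\Pi/N$. The subspace $\mathbb{C}^N\otimes\ker(I-A)$ is invariant under $W\otimes A$ and contains the range of $K$. Hence it is invariant under $\Phi$, and on the quotient $\Phi$ acts as $W\otimes A$ does. By Lemma~\ref{markov}, that action has spectral radius less than $1$. On the subspace itself,
\[
(\Phi\mb{e})_i=C_i\sum_j w_{ij}\mb{e}_j,
\]
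where $C_i$ is the restriction of $I-\Pi\wt{H}_i/N$ to $\ker(I-A)$. It is Hermitian, with $0\preceq C_i\preceq I$.

Suppose that $\Phi\mb{e}=\zeta\mb{e}$ in this subspace, with $\mb{e}\neq0$ and $|\zeta|\geq1$. If $i$ maximizes $\|\mb{e}_i\|$, then
\[
\|\mb{e}_i\|\leq\Big\|C_i\sum_jw_{ij}\mb{e}_j\Big\|\leq\Big\|\sum_jw_{ij}\mb{e}_j\Big\|\leq\|\mb{e}_i\|.
\]
Since $w_{ii}>0$, equality in the last step gives $\mb{e}_j=\mb{e}_i$ whenever $w_{ij}>0$. Equality in the middle step then gives $C_i\mb{e}_i=\mb{e}_i$, so $\mb{e}_i^*\wt{H}_i\mb{e}_i=0$. The maximizers therefore include a root SCC, $\mc{Q}$, on which all $\mb{e}_i$ equal one non-zero vector that vanishes on $\mc{T}(\mc{Q})$. Its real or its imaginary part contradicts the hypothesis.
\end{proof}

\begin{cor}\label{dist}
Every $A\in\mc{A}$ is inferable if and only if $\mc{T}(\mc{Q})$ is universal for every root SCC $\mc{Q}$ of $\mc{G}_\beta$. For a strongly-connected $\mc{G}_\beta$, the condition is that $\mc{T}$ is universal, whatever $\mc{G}_\alpha$ is.
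\end{cor}

\begin{rem}\label{slow}
The same condition covers slowly drifting weights, by the usual frozen-time argument~\cite{Desoer}. Fix $\delta>0$ and consider the compact set of $A\in\mc{A}$ whose non-zero entries are at least $\delta$. Since $\ker(I-A)$ has constant dimension, the gain $\Pi/N$ makes $\Phi$ a continuous function of $A$. Its spectral radius is thus bounded away from $1$ on this set, and Cauchy's formula gives one $q$ with $\|\Phi(A)^q\|\leq1/4$ throughout. If the $A_k$ stay in the set and $\sup_k\|A_{k+1}-A_k\|$ is small enough, then every product of $q$ consecutive $\Phi(A_k)$ has norm at most $1/2$. Fast switching is different, see Section~\ref{ex}.
\end{rem}

\section{Polarizations and Linkages:\\ A Graph Theoretic Approach}\label{gt}
We now define the objects in terms of which universality is characterized.

{\bf Polarization}: A polarization is a pair of disjoint node sets, the \emph{camps} $\mc{P}^+$ and $\mc{P}^-$, not both empty, such that:
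\begin{enumerate}[(P1)]
\item a root SCC that meets a camp is contained in it;
\item each node of a camp is reached from a root SCC by a path inside that camp;
\item each node outside the camps has in-neighbors in both camps or in neither.
\end{enumerate}
It is \emph{hidden} from $\mc{T}$ if neither camp meets $\mc{T}$. Here and below, a path may consist of a single node.

{\bf Linkage}: Let $\mc{T}=\{v_1,\ldots,v_m\}$. A linkage is a system of $m$ node-disjoint paths in which the $j$th path leads from $\mc{R}_j$ to $v_{\pi(j)}$, for a permutation $\pi$. Its \emph{parity} is the parity, $\prt\pi\in\{0,1\}$, of $\pi$.

{\bf Terminal digraph}: A terminal digraph has no loops, and its nodes are $s_1,\ldots,s_m$, which no arc enters, $t_1,\ldots,t_m$, which no arc leaves, and a set, $\mc{U}$, of inner nodes. Its linkages join $s_j$ to $t_{\pi(j)}$. From $\mc{G}_A$ and $\mc{T}=\{v_1,\ldots,v_m\}$ we obtain a terminal digraph, $\mc{G}^\circ$, as follows. Add new nodes $t_j$ and arcs $v_j\to t_j$, merge each $\mc{R}_j$ into one node $s_j$, delete the loops, and merge parallel arcs. Since no path enters a root SCC from outside, the linkages of $\mc{G}_A$ and of $\mc{G}^\circ$ induce the same permutations. Note that $m+|\mc{U}|\leq n$, and that every node of $\mc{G}^\circ$ is reached from some $s_j$.

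{\bf Reciprocity}: We call $\mc{G}_A$ \emph{reciprocal} if the reverse of every arc inside a non-root SCC is also an arc. Ties between different SCCs are one-way, and ties inside root SCCs are unrestricted. A terminal digraph is reciprocal if the reverse of every arc on a cycle is an arc. If $\mc{G}_A$ is reciprocal, so is $\mc{G}^\circ$.

{\bf Undirected network with stubborn actors}: Let $\Gamma$ be a connected undirected graph and $\mc{S}$ a non-empty set of its nodes. Replace each edge by two opposite arcs, delete the arcs that enter $\mc{S}$, and add all self-loops. The resulting social digraph is reciprocal, and its root SCCs are the nodes of $\mc{S}$. Its linkages are the systems of $|\mc{S}|$ disjoint $\mc{S}$--$\mc{T}$ paths of $\Gamma$.

\section{Necessary and sufficient measurements}\label{ns}

\subsection{Any number of observations}
The first characterization is an analog, for stochastic matrices, of the description of sign patterns of null vectors in~\cite{KLM}. The row sums are responsible for the global conditions (P1) and (P2).

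\begin{theorem}\label{pol}
A pair $(\mc{P}^+,\mc{P}^-)$ is a polarization if and only if it equals $(\{v:f_v>0\},\{v:f_v<0\})$ for a non-zero equilibrium $\mb{f}$ of some $A\in\mc{A}$. Hence, $\mc{T}$ is universal if and only if no polarization is hidden from it.
\end{theorem}
\begin{proof}
Let $\mb{f}$ be a non-zero equilibrium, and define the camps by its signs. Lemma~\ref{markov} gives (P1), and the equation $\sum_ua_{vu}f_u=0$ at a node with $f_v=0$ gives (P3). Suppose that (P2) fails, say in $\mc{P}^+$, and let $\mc{P}'$ be the set of nodes of $\mc{P}^+$ at which it fails. Every in-neighbor of $\mc{P}'$ lies in $\mc{P}'$ or has a non-positive value. So, if $v$ maximizes $\mb{f}$ over $\mc{P}'$, no in-neighbor of $v$ has a larger value. As $f_v$ is their average, all of them have the value $f_v$ and lie in $\mc{P}'$. The maximizers thus contain a root SCC, which contradicts the definition of $\mc{P}'$.

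Conversely, take a polarization. By (P2), each non-root node of a camp can be assigned an in-neighbor in its camp so that following these choices always leads to a root SCC. Let the node put weight $1-\epsilon$ on that in-neighbor, and spread $\epsilon$ evenly over its other in-neighbors, which include itself. Set $f_v=\pm1$ on the root SCCs in $\mc{P}^\pm$, and $f_v=0$ outside the camps. Determine $\mb{f}$ at the non-root nodes of the camps from their equations $f_v=\sum_ua_{vu}f_u$. At $\epsilon=0$ this system is unitriangular in a suitable order, and its solution is $\pm1$ on $\mc{P}^\pm$. For small $\epsilon>0$ it therefore has a solution with the same signs.

By (P1), $\mb{f}$ is constant on each root SCC, so the equations there hold for any weights. By (P3), each remaining node sees only zeros, or sees both a positive and a negative value. In either case some positive weights average these values to $0$. This yields $A\in\mc{A}$ with $A\mb{f}=\mb{f}$.
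\end{proof}

\subsection{The least number of observations}
The equilibria form an $m$-dimensional space, so fewer than $m$ observations never suffice. One observation in each root SCC always suffices, but stubborn actors and closed groups may not be open to observation. We now determine all universal sets of size $m$.

Let $|\mc{T}|=m$. For an arc $u\to v$ of $\mc{G}^\circ$ with $v\in\mc{U}$, let $a^\circ_{vu}$ be the total weight of the arcs merged into it. Define a square matrix, $L(A)$, with rows $t_1,\ldots,t_m,\mc{U}$ and columns $s_1,\ldots,s_m,\mc{U}$. Write $\chi_u$ for the unit row vector of column $u$. Row $t_j$ is $\chi_u$, where $u$ is the only in-neighbor of $t_j$, and row $v\in\mc{U}$ is $\sum_{u\to v}a^\circ_{vu}(\chi_v-\chi_u)$. The null vectors of $L(A)$ correspond to the equilibria that vanish on $\mc{T}$.

A \emph{forest} is a choice, $\varphi$, of one in-neighbor for each node of $\mc{G}^\circ$ other than the $s_j$, such that the chosen arcs form no cycle. Each node then descends from one $s_j$. If $t_1,\ldots,t_m$ descend from different $s_j$, the forest contains exactly one linkage, whose permutation we denote by $\pi_\varphi$. The next lemma is a case of the all-minors matrix-tree theorem~\cite{Chaiken82}.

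\begin{lem}\label{forest}
With the sum taken over the forests that contain a linkage,
\begin{equation}\label{det}
\det L(A)=\sum_\varphi(-1)^{\prt\pi_\varphi}\prod_{v\in\mc{U}}a^\circ_{v\varphi(v)}.
\end{equation}
Every linkage of $\mc{G}^\circ$ is contained in a forest.
\end{lem}
\begin{proof}
Expand by linearity in the rows of $\mc{U}$, so that row $v$ becomes $\chi_v-\chi_{\varphi(v)}$. If $\varphi$ has a cycle, the rows along it sum to zero. Otherwise the $\mc{U}\times\mc{U}$ block is unitriangular in a suitable order. Subtracting the rows along the path to $t_j$ turns row $t_j$ into $\chi_s$, where $s$ is the ancestor of $t_j$ among $s_1,\ldots,s_m$. The determinant is thus $0$ if two of these ancestors coincide, and $(-1)^{\prt\pi_\varphi}$ otherwise. Finally, every node is reached from some $s_j$, so the nodes outside a linkage can be attached to it one at a time.
\end{proof}

\begin{theorem}\label{parity}
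Let $|\mc{T}|=m$.
\begin{enumerate}[(i)]
\item If there is no linkage, then $(A,H)$ is detectable for no $A\in\mc{A}$.
\item If linkages exist and all have the same parity, then $\mc{T}$ is universal.
\item If both parities occur, then $\mc{T}$ is not universal. The undetectable phenomena have measure zero in $\mc{A}$, but they meet every continuous path between two non-empty relatively open subsets of $\mc{A}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The sum in Eq.~\eqref{det} is empty in case (i), and is a non-empty sum of terms of one sign in case (ii). In case (iii), take a forest $\varphi$ of either parity and let $a^\circ_{v\varphi(v)}\to1$ for all $v\in\mc{U}$. Then $\det L(A)\to(-1)^{\prt\pi_\varphi}$. So the polynomial $\det L(A)$ takes both signs on the convex set $\mc{A}$, and the two open sets are those on which it is positive and negative.
\end{proof}

We record what this means for undirected networks. Planar instances of constant parity are well known~\cite{CIM,Fomin,MO}. For the converse we use the two paths theorem~\cite{Seymour,Thomassen}, in the following form. Let $s_1,s_2,v_1,v_2$ be distinct nodes of a graph in which every non-empty set of other nodes has at least four neighbors outside itself. If there are no disjoint $s_1$--$v_2$ and $s_2$--$v_1$ paths, then the graph embeds in a disc with $s_1,s_2,v_2,v_1$ on the boundary in this order.

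\begin{cor}\label{planar}
Consider an undirected network $\Gamma$ with $m$ stubborn actors, $\mc{S}$, and $m$ other observed nodes, $\mc{T}$. Assume that a linkage exists.
\begin{enumerate}[(i)]
\item If $\Gamma$ embeds in a disc with $\mc{S}$ and $\mc{T}$ on disjoint boundary arcs, then $\mc{T}$ is universal.
\item If $m$ is odd and $\Gamma$ embeds in an annulus with $\mc{S}$ and $\mc{T}$ on different boundary circles, then $\mc{T}$ is universal.
\item If $m=2$ and every non-empty set disjoint from $\mc{S}\cup\mc{T}$ has at least four neighbors outside itself, then the embedding in (i) is also necessary.
\end{enumerate}
\end{cor}
\begin{proof}
Disjoint paths across a disc preserve the linear order, so $\pi$ is unique in (i). Across an annulus they preserve the cyclic order, and every cyclic shift of an odd number of points is even. In (iii), universality means that one of the two pairings has no linkage, and the two paths theorem applies.
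\end{proof}

\section{Recognizing universal measurements}\label{test}
A linkage can be found by a maximum flow computation. The difficulty is to decide whether there is another one of the opposite parity.

\subsection{Reciprocal digraphs}
Consider a reciprocal terminal digraph, and let $r=m+|\mc{U}|$. A \emph{tie} is an unordered pair of nodes joined by at least one arc. Give each tie, $g$, two variables, $z_g$ and $\lambda_g$. \emph{All arithmetic in this subsection is in characteristic two.}

Define $r\times r$ matrices, $M$ and $\dot{M}$, indexed by the disjoint union of $\{1,\ldots,m\}$ and $\mc{U}$. Row $j$ stands for $s_j$, and column $j$ stands for $t_j$. For each arc, with tie $g$, the entry in the row of its tail and the column of its head is $z_g$ in $M$, and $\lambda_gz_g$ in $\dot{M}$. In addition, $M_{uu}=1$ for $u\in\mc{U}$. All other entries are zero. When $M$ is invertible, set
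\[
B=M^{-1},\qquad \dot{B}=B\dot{M}B,
\]
and, with the last sum taken over ordered pairs,
\begin{equation}\label{theta}
\Theta=\tr(\dot{M}B)+\sum_{k,l}M_{kl}^2B_{lk}\dot{B}_{lk}+\sum_{u\in\mc{U}}\dot{B}_{uu}
+\sum_{\substack{u,v\in\mc{U}\\ u\neq v}}M_{uv}M_{vu}\big(B_{uu}\dot{B}_{vv}+B_{uv}\dot{B}_{vu}\big).
\end{equation}
We will show that $\Theta$ vanishes identically exactly when only one parity occurs.

We work in the field $\mathbb{F}_2(z,\lambda)$, with the derivation $\partial=\sum_g\lambda_gz_g\,\partial/\partial z_g$. Then $\partial M=\dot{M}$ and $\partial B=\dot{B}$. A permutation, $\sigma$, of the index set is identified with its set of cells $(k,\sigma(k))$. Its weight is $M^\sigma=\prod_kM_{k\sigma(k)}$, so that $F:=\det M=\sum_\sigma M^\sigma$. When $F\neq0$, write
\[
\mu(\sigma)=M^\sigma/F,\qquad\langle\psi\rangle=\sum_\sigma\mu(\sigma)\psi(\sigma).
\]

A \emph{padded linkage} is a linkage together with a set of disjoint $2$-cycles on the inner nodes that it does not use. Its monomial is the product of $z_g$ over the ties of the linkage and of $z_g^2$ over the $2$-cycles. For $b\in\{0,1\}$, let $F_b$ be the sum of the monomials of the padded linkages of parity $b$. Finally, define
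\begin{equation}\label{phi}
\phi(\sigma)=\prt\sigma+\#\{u\in\mc{U}:\sigma(u)\neq u\}+\#\{\mbox{$2$-cycles of $\sigma$ inside $\mc{U}$}\}\pmod 2.
\end{equation}

The first lemma rests on the cancellation of reversible cycles in characteristic two, a known device that is used to enumerate linkages in~\cite{EKW}. We need to carry the parity through this cancellation.

\begin{lem}\label{rev}
We have $F=F_0+F_1$ and $\sum_\sigma\phi(\sigma)M^\sigma=F_1$. Distinct padded linkages have distinct monomials. In particular, $F_b\neq0$ if and only if a linkage of parity $b$ exists, and $F\neq0$ if and only if some linkage exists.
\end{lem}
\begin{proof}
A permutation with $M^\sigma\neq0$ consists of a linkage, with permutation $\pi$ say, and disjoint cycles $C_1,\ldots,C_c$ of the digraph on unused inner nodes. The other inner nodes are fixed. Inserting one element into a cycle of a permutation changes its parity, so
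\[
\prt\sigma=\prt\pi+\#\{\mbox{inner nodes on the linkage}\}+\sum_{i=1}^c(|C_i|-1)\pmod2.
\]
Hence $\phi(\sigma)$ equals $\prt\pi$ plus the number of $C_i$ of length at least three. If there are such cycles, reverse the one that contains the least node, in a fixed order of $\mc{U}$. By reciprocity this is a fixed-point-free involution that preserves $M^\sigma$ and $\phi(\sigma)$, so these permutations cancel in both sums. The remaining permutations are the padded linkages, and on them $\phi=\prt\pi$.

In the monomial of a padded linkage, the ties of exponent two give the $2$-cycles. The ties of exponent one give the paths, each of which must be directed away from its $s_j$.
\end{proof}

The next lemma is the main step. Although the parity of a permutation is a global quantity, the derivative of its `mean' is determined by the inverse matrix. The proof superposes two permutations and switches alternating cycles, a device familiar from dimer theory~\cite{Kasteleyn}.

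\begin{lem}\label{key}
If $F\neq0$, then
\[
\partial\langle\prt\rangle=\tr(\dot{M}B)+\sum_{k,l}M_{kl}^2B_{lk}\dot{B}_{lk}.
\]
\end{lem}
\begin{proof}
For a cell $e=(k,l)$, let $\lambda_e$ be the variable of its tie, and $\lambda_e=0$ if $M_{kl}$ is constant. Let $I_e(\sigma)$ indicate that $e\in\sigma$, and put
\[
p_e=\langle I_e\rangle=M_{kl}B_{lk},\qquad\Lambda(\sigma)=\sum_e\lambda_eI_e(\sigma).
\]
Since $\partial\mu(\sigma)=\mu(\sigma)(\Lambda(\sigma)+\langle\Lambda\rangle)$, every $\mathbb{F}_2$-valued function $\psi$ satisfies
\begin{equation}\label{cov}
\partial\langle\psi\rangle=\langle\Lambda\psi\rangle+\langle\Lambda\rangle\langle\psi\rangle.
\end{equation}
Using $\sum_\tau\mu(\tau)=1$, we obtain
\begin{equation}\label{pairs}
\partial\langle\prt\rangle=\sum_e\lambda_e\sum_{\sigma\ni e}\sum_\tau\mu(\sigma)\mu(\tau)\,(\prt\sigma+\prt\tau).
\end{equation}

View $\sigma$ and $\tau$ as perfect matchings between rows and columns. Let $d=|\sigma\setminus\tau|$, and let $c$ be the number of alternating cycles in their symmetric difference. Then $\tau^{-1}\sigma$ moves $d$ points in $c$ cycles, so $\prt\sigma+\prt\tau=d+c$ modulo $2$. We evaluate the contributions of $c$ and of $d$ to Eq.~\eqref{pairs} separately.

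\emph{Contribution of $c$.} Fix $e$. The pairs with $e\in\sigma\cap\tau$ cancel under the exchange of $\sigma$ and $\tau$, whose fixed points have $c=0$. Now consider the pairs with $e\in\sigma\setminus\tau$, for which $c\geq1$. If $c\geq2$, choose among the alternating cycles that avoid $e$ the one with the least row, and exchange $\sigma$ and $\tau$ on it. This is a fixed-point-free involution that preserves $c$ and $\mu(\sigma)\mu(\tau)$. The pairs with $c\geq2$ thus sum to zero, both with the weight $c$ and with the weight $1$. We may therefore replace $c$ by $1$, and
\begin{equation}\label{cpart}
\sum_{\sigma\ni e}\sum_\tau\mu(\sigma)\mu(\tau)\,c=\sum_{\sigma\ni e}\sum_{\tau\not\ni e}\mu(\sigma)\mu(\tau)=p_e(1+p_e).
\end{equation}

\emph{Contribution of $d$.} We have $d=\sum_eI_e(\sigma)(1+I_e(\tau))$. By Eq.~\eqref{cov}, the total contribution of $d$ is
\begin{equation}\label{dpart}
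\sum_e\langle\Lambda I_e\rangle(1+p_e)=\sum_e\big(\partial p_e+\langle\Lambda\rangle p_e\big)(1+p_e)=\sum_ep_e\,\partial p_e.
\end{equation}
The last step uses $\sum_ep_e=r$, which gives $\sum_e\partial p_e=0$ and $\sum_e(p_e+p_e^2)=r+r^2=0$.

By Eqs.~\eqref{pairs}--\eqref{dpart},
\[
\partial\langle\prt\rangle=\sum_e\big(\lambda_ep_e+\lambda_ep_e^2+p_e\,\partial p_e\big).
\]
Substitute $\partial p_e=\lambda_ep_e+M_{kl}\dot{B}_{lk}$. The terms $\lambda_ep_e^2$ cancel, and $\sum_e\lambda_ep_e=\tr(\dot{M}B)$.
\end{proof}

\begin{prop}\label{wronski}
In a reciprocal terminal digraph that has a linkage,
\begin{equation}\label{wr}
F^2\,\Theta=F_0\,\partial F_1+F_1\,\partial F_0.
\end{equation}
The right side is a polynomial of degree at most $2r+1$. It is non-zero if and only if linkages of both parities exist.
\end{prop}
\begin{proof}
The indicator of $\sigma(u)=u$, for $u\in\mc{U}$, has mean $B_{uu}$. By Jacobi's identity for complementary minors, the indicator that $\sigma$ exchanges $u$ and $v$ has mean $M_{uv}M_{vu}(B_{uu}B_{vv}+B_{uv}B_{vu})$. Lemma~\ref{rev} and Eq.~\eqref{phi} thus give
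\[
\frac{F_1}{F}=\langle\prt\rangle+|\mc{U}|+\sum_{u\in\mc{U}}B_{uu}+\sum_{\substack{\{u,v\}\subseteq\mc{U}\\ u\neq v}}M_{uv}M_{vu}(B_{uu}B_{vv}+B_{uv}B_{vu}).
\]
Apply $\partial$. Each product $M_{uv}M_{vu}$ here is zero or a square, so its derivative vanishes. By Lemma~\ref{key}, the right side becomes $\Theta$. Since $F=F_0+F_1$, the left side becomes $(F_0\,\partial F_1+F_1\,\partial F_0)/F^2$. This proves Eq.~\eqref{wr}, and the degree bound follows from $\deg F_b\leq r$.

If only one parity occurs, then $F_0$ or $F_1$ is zero, and so is Eq.~\eqref{wr}. Otherwise fix a monomial order on $z$. Let $\mc{L}_b$ be the set of ties of the linkage in the leading monomial of $F_b$. The derivation multiplies each monomial by the sum of $\lambda_g$ over its ties of odd exponent. The product of the two leading monomials arises from no other pair of monomials of $F_0$ and $F_1$, so its coefficient in Eq.~\eqref{wr} is
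\[
\sum_{g\in\mc{L}_0}\lambda_g+\sum_{g\in\mc{L}_1}\lambda_g.
\]
A linkage is determined by its ties, so $\mc{L}_0\neq\mc{L}_1$ and this coefficient is non-zero.
\end{proof}

We can now state the main result. Fix $\omega\in(2,2.38)$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ field operations.

\begin{theorem}\label{main}
Let $\mc{G}_A$ be reciprocal, with $m$ root SCCs, and let $|\mc{T}|=m$. Form $M$ and $\dot{M}$ for $\mc{G}^\circ$, drawing all $z_g$ and $\lambda_g$ independently and uniformly from a finite field $\mathbb{F}$ of characteristic two. Declare $\mc{T}$ universal if and only if
\[
\det M\neq0\qquad\mbox{and}\qquad\Theta=0.
\]
The answer is wrong with probability at most $(2n+1)/|\mathbb{F}|$. The test takes $O(n^\omega)$ field operations, for every $m$.
\end{theorem}
\begin{proof}
We use Theorem~\ref{parity}, and the fact that a non-zero polynomial of degree $D$ vanishes at a random point with probability at most $D/|\mathbb{F}|$~\cite{Schwartz}. All denominators in $\Theta$ are powers of $F$, so Eq.~\eqref{wr} holds at every point with $\det M\neq0$.

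If there is no linkage, then $F=0$ and the answer is always right. If there is one parity, the answer is wrong only at the zeros of $F$, which has degree at most $r\leq n$. If there are two, it is wrong only at zeros of the non-zero polynomial in Proposition~\ref{wronski}. The work consists of one inversion, two matrix products, and $O(n^2)$ operations for Eq.~\eqref{theta}.
\end{proof}

\begin{rem}\label{general}
The test applies to every reciprocal terminal digraph. Together with one maximum flow, it decides whether a linkage of a prescribed parity exists. Deleting ties for as long as the answer stays positive then produces such a linkage. For $m=2$ this includes the undirected two disjoint paths problem. For $\mc{U}=\emptyset$ it decides whether the permanent of a $0$--$1$ matrix equals its determinant, which is equivalent to the even directed cycle problem~\cite{VY}.
\end{rem}

\subsection{Necessity of the two hypotheses}
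\begin{theorem}\label{hard}
Deciding whether $\mc{T}$ is universal is coNP-complete in each of the following cases:
\begin{enumerate}[(i)]
\item $m=|\mc{T}|=2$, and $\mc{G}_A$ is arbitrary;
\item $m=2$, $\mc{G}_A$ has no cycles other than its loops (so it is reciprocal), and $|\mc{T}|$ is arbitrary.
\end{enumerate}
\end{theorem}
\begin{proof}
A hidden polarization can be verified in polynomial time, so the problem is in coNP by Theorem~\ref{pol}. In both reductions, self-loops are added at all nodes.

(i) Given distinct nodes $u_1,u_2,u_1',u_2'$ of a digraph, it is NP-complete to decide whether there are disjoint paths from $u_1$ to $u_1'$ and from $u_2$ to $u_2'$~\cite{FHW}. We may assume that every node is reached from $u_1$ or $u_2$. Add nodes $s_1,s_2,v_1,v_2$ and the arcs
\[
s_1\to u_1,\quad s_2\to u_2,\quad u_1'\to v_2,\quad u_2'\to v_1,\quad s_1\to v_1,\quad s_2\to v_2,
\]
and let $\mc{T}=\{v_1,v_2\}$. The root SCCs are $\{s_1\}$ and $\{s_2\}$. The last two arcs form an even linkage, and an odd linkage exists exactly when the two paths do. Now apply Theorem~\ref{parity}.

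(ii) Given a $3$-CNF formula, take stubborn actors $s_+$ and $s_-$, and, for each literal, a node that listens to both. Add the following observed nodes: one that listens to $s_+$ and $s_-$; for each variable, one that listens to $s_+$ and the two literals of the variable; and, for each clause, one that listens to $s_-$ and the literals of the clause.

A satisfying assignment gives a hidden polarization, with $s_+$ and the true literals in $\mc{P}^+$, and $s_-$ and the false literals in $\mc{P}^-$. Conversely, take a hidden polarization. By (P2) some stubborn actor is in a camp. By (P3) at the first observed node, the two are in opposite camps, say $s_\pm\in\mc{P}^\pm$. Then (P3) at the other observed nodes puts a literal of each variable in $\mc{P}^-$, and a literal of each clause in $\mc{P}^+$. The literals in $\mc{P}^+$ are therefore consistent and satisfy the formula.
\end{proof}

\section{Illustrations}\label{ex}
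Self-loops are understood in all of the examples.

(a) \emph{Two leaders and two followers}: Take $s_1\to v_1$, $s_2\to v_2$ and $v_1\leftrightarrow v_2$. There is no contraction and one parent SCC, so one Type-$\beta$ observation gives generic observability. Since $m=2$, one observation detects no averaging phenomenon. The set $\{v_1,v_2\}$ is universal, and it stays so when the arc $s_1\to v_2$ is added. When $s_2\to v_1$ is added too, the polarization $(\{s_1\},\{s_2\})$ is hidden from both followers.

(b) \emph{Fano plane}: Let seven stubborn actors be the points of the Fano plane, and let each of seven observed actors listen to one line. The incidence matrix has permanent $24$ and determinant $\pm24$, so all linkages have the same parity and the observed set is universal. Zero forcing cannot make a single step here, because each observed node has three unobserved in-neighbors.

(c) \emph{Cylinder}: Let $\Gamma$ be a cylindrical grid of $h$ rings, each with $q>m\geq2$ nodes. Attach $m$ stubborn actors to distinct nodes of the first ring, and observe any $m$ nodes of the last ring. Regard the paths of a linkage as tokens on a ring. In each ring, one token may step forward to a vacant position. Since some position is always vacant, every assignment that preserves the cyclic order is realized once $h$ is large enough in terms of $q$. For odd $m$, the observed set is then universal by Corollary~\ref{planar}. For even $m$, a shift by one place changes the parity, so \emph{no} $m$ nodes of the last ring are universal.

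(d) \emph{Fast switching}: The slow drift in Remark~\ref{slow} cannot be omitted. For $j=1,2$, take the arcs $s_j\to u_j$, $u_j\to u_j'$, $u_j\to v_j$ and $u_j'\to v_j$, and add $u_1\leftrightarrow u_2$. Every linkage joins $s_j$ to $v_j$, so $\{v_1,v_2\}$ is universal. Now let the states of $(s_1,u_1,u_1',v_1)$ alternate between
\[
(8,\ 4,\ -1,\ 0)\qquad\mbox{and}\qquad(8,\ -2,\ 1,\ 0),
\]
and let those of $(s_2,u_2,u_2',v_2)$ be their negatives. Each new value of a non-stubborn node lies strictly between the least and the greatest current value of its in-neighbors. So two alternating matrices in $\mc{A}$ generate this trajectory, and all of its observations are zero.

\section{Conclusions}\label{con}
For averaging with positive self-weights, we have determined when one placement of agents serves every constant choice of weights on a social digraph. The only obstruction is a polarization hidden from the observations available to a root component of the agent network. With one observation per root SCC, its absence means that linkages exist and have a single parity. On reciprocal digraphs this is decided by a randomized test in matrix multiplication time, while one-way cycles or surplus observations make the problem coNP-complete. We leave open a deterministic polynomial-time test for reciprocal digraphs, the case of a bounded surplus of observations, and a characterization for arbitrarily switching weights.

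\end{document}
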